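# FROM NOISY MATRIX–VECTOR PRODUCTS TO BACKWARD ERROR AT OPTIMAL COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix-free algorithms assume that all their products come from one matrix. Stochastic products break this assumption. We determine the cost of restoring it. Let $A$ be symmetric, and let each unit-vector product carry conditionally centered noise with a known second-moment bound $\sigma^2$. We answer any $k$ adaptive queries, one at a time, so that with probability $1-\delta$ all answers are exact products with one symmetric matrix $B$ satisfying $\|B-A\|\le\eta$. For $\delta\le0.1$, the optimal number of noisy calls, in the worst case over dimension, is

$$\Theta\left(k+\frac{k\log(k/\delta)}{\log(1+\eta^2/\sigma^2)}\right).$$

Repetition, and every other scheme confined to the span of the requested vectors, needs $\Omega(k^2\sigma^2/\eta^2)$ calls. Our simulator finds the directions in which its errors accumulate and queries them. Using $B$ as a pilot, we then estimate any smooth functional whose value and gradient have a deterministic $k$-product algorithm. The leading noise cost is set by the nuclear norm of the gradient and does not depend on $k$. The matrix $B$ depends on the queries. Deterministic guarantees therefore transfer, but preserving all guarantees that rely on random starting vectors requires a cost linear in the dimension.

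## 1 INTRODUCTION

Conjugate gradients, Lanczos iteration and most other matrix-free methods are analyzed on the premise that every product comes from the same matrix. A curvature product evaluated on a new minibatch violates that premise. So does a product that is randomly quantized before it is returned. Each response is correct on average, but together the responses need not agree with any symmetric matrix.

Anonymous (2026) determined the cost of such noise for one quantity, the trace of a positive semidefinite (PSD) matrix. That work builds a noisy approximation, the *pilot*, and removes its error by a *complete correction* that uses the linearity of the trace. It also notes that the exact-product analysis of a competing estimator no longer applies. This raises the question of whether every algorithm must be analyzed again for noisy products.

Backward error offers a general alternative. If all answers are exact products with one matrix near $A$, an algorithm solves a nearby problem, and perturbation theory does the rest. The standard construction collects the errors of $k$ orthonormal queries into one perturbation (Simoncini & Szyld, 2003). When those errors point in a common direction, the perturbation is $\sqrt k$ times larger than each of them. Averaging this factor away makes the total cost quadratic in $k$.

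We settle two questions. First, how many noisy calls simulate $k$ exact products at a given backward error? Theorem 1 gives the optimal order in $k$, accuracy, noise level and confidence. It is nearly linear in $k$ and involves neither the dimension nor $\|A\|$. The noise may have heavy tails, and its covariance may be unknown and depend on the query.

Second, what does noise cost when the target is one smooth scalar $F(A)$? Suppose a deterministic routine computes $F$ and its gradient from $k$ products, and the gradient is $M$-Lipschitz from operator norm to nuclear norm. Then accuracy $\varepsilon$ at constant confidence costs

$$O\left(k\log(2k)\Big(1+\frac{M\sigma^2}{\varepsilon}\Big)+\frac{\sigma^2\Gamma^2}{\varepsilon^2}\right)$$

calls, where $\Gamma$ is a known bound on $\|\nabla F(A)\|_*$ (Theorem 6). The last term is optimal, and the term $kM\sigma^2/\varepsilon$ is necessary up to logarithms (Theorem 7).

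Both results use guarantees that hold for every matrix near $A$. A guarantee that needs a random probe to be independent of the matrix is different, and Section 5 shows that no dimension-free simulation preserves all such guarantees.

## 2 THE QUERY COST OF CONSISTENT ANSWERS

Let $A\in\mathbb R^{d\times d}$ be an unknown symmetric matrix. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. A call at a unit vector $v$ returns $Av+\xi$. Given the history $\mathcal H$, which includes $v$ and all algorithm randomness used so far,

$$\mathbb E[\xi\mid\mathcal H]=0,\qquad \mathbb E[\|\xi\|^2\mid\mathcal H]\le\sigma^2,\qquad \mathbb E[(v^\top\xi)^2\mid\mathcal H]\le\rho\sigma^2. \tag{1}$$

This is the *causal* model of Anonymous (2026, Appendix D). The oracle is *memoryless* if the law of $\xi$ depends only on $A$ and $v$. The envelope $\sigma>0$ is known. The parameter $\rho\in(0,1]$ matters only in Section 4. Elsewhere $\rho=1$, and the last condition is redundant.

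A *client* submits vectors $x_1,\dots,x_k$ adaptively. A *simulator* calls the oracle and must return $y_j$ before it sees $x_{j+1}$. It succeeds if there is a symmetric matrix $B$ with

$$y_j=Bx_j\quad(1\le j\le k),\qquad \|B-A\|\le\eta. \tag{2}$$

Let $q^*$ be the least $q$ such that, in every dimension, some simulator with at most $q$ calls succeeds with probability at least $1-\delta$ for every matrix, oracle and client.

**Theorem 1 (Optimal simulation).** *For all $k\ge1$, $\eta,\sigma>0$ and $0<\delta\le0.1$,*

$$q^*=\Theta\left(k+\frac{k\log(k/\delta)}{\log(1+\eta^2/\sigma^2)}\right), \tag{3}$$

*with absolute constants. A deterministic simulator attains this bound for all causal oracles. The lower bound holds for randomized simulators and memoryless oracles, in sufficiently large dimension.*

**Why the bound is sharp.** A robust mean estimates each product to accuracy of order $\eta$, with failure probability of order $\delta/k$, within the budget (3). The difficulty is to keep the $k$ errors from adding up. Once a direction $u$ has been queried, symmetry fixes the $u$-component of every later answer, so no new error enters along $u$. Our simulator audits its answers to find where errors collect, and it queries at most $k/3$ additional directions. For the lower bound, the oracle conceals each requested entry until the client asks for it. The simulator must then solve $k$ separate testing problems without a mistake (Appendix B).

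Table 1: Optimal numbers of calls at $\delta=0.1$ and $\eta\le\sigma/3$, over causal oracles.

| Task | Calls | Result |
|---|---|---|
| $k$ products, with calls in the client's span | $\Theta(k^2\sigma^2/\eta^2)$ | Proposition 8 |
| $k$ products, with unrestricted calls | $\Theta(k\log(2k)\,\sigma^2/\eta^2)$ | Theorem 1 |
| The whole matrix in operator norm | $\Theta(d\log(2d)\,\sigma^2/\eta^2)$ | Theorem 10 |

**What transfers.** On the event (2), the client's execution is exactly its execution on $B$. Every deterministic or zero-error guarantee applies to $B$. For example, the Lanczos method returns exact Ritz pairs of $B$. If a linear solver certifies $\|Bx-b\|\le\zeta$, then $\|Ax-b\|\le\zeta+\eta\|x\|$.

Two variants follow. If the client needs a PSD matrix and $A\succeq0$, return $y_j+\eta x_j$. The matrix $B+\eta I$ is PSD and lies within $2\eta$ of $A$. For a rectangular matrix $C$ with noisy access to both $C$ and $C^\top$, simulate $\left[\begin{smallmatrix}0&C\\C^\top&0\end{smallmatrix}\right]$ and use the off-diagonal block of $B$. This doubles the number of calls.

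## 3 TURNING NOISY RESPONSES INTO ONE MATRIX

We first reduce consistency to a bound on one error matrix. Section 3.2 gives the simulator, and Section 3.3 proves that bound.

### 3.1 CONSISTENT ANSWERS

The simulator keeps orthonormal vectors $v_1,\dots,v_t$. Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$, with $P_0=I$. For each $j$, it commits to an estimate $w_j\in\operatorname{range}(P_{j-1})$ of $P_{j-1}Av_j$. It answers a query $x\in\operatorname{span}(v_1,\dots,v_t)$ by $\widehat B_tx$, where

$$\widehat B_t=\sum_{j\le t}\left(w_jv_j^\top+v_jw_j^\top-(v_j^\top w_j)v_jv_j^\top\right). \tag{4}$$

Let $T$ be the final value of $t$. Write $r_j=w_j-P_{j-1}Av_j$ and $R=[r_1,\dots,r_T]$.

**Lemma 2 (Consistency).** *All answers are exact products with $B=\widehat B_T+P_TAP_T$, and $\|B-A\|\le3\|R\|$.*

*Proof.* Suppose $x$ is answered at stage $t$. Then $P_Tx=0$, and $x$ is orthogonal to $v_j$ and $w_j$ for $j>t$. Hence $Bx=\widehat B_tx$.

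If $w_j$ is replaced by $P_{j-1}Av_j$, the $j$th term of (4) becomes $P_{j-1}AP_{j-1}-P_jAP_j$. These terms sum to $A-P_TAP_T$. With $V=[v_1,\dots,v_T]$, it follows that

$$B-A=RV^\top+VR^\top-V\operatorname{diag}(v_j^\top r_j)V^\top.$$

Each of the three terms has norm at most $\|R\|$. □

### 3.2 AUDITING THE ANSWERS

The errors $r_j$ cannot be observed. The simulator instead compares each commitment with new responses and records the clipped discrepancies in a PSD matrix, the *ledger*. It queries any eigenvector whose ledger eigenvalue becomes large.

These extra queries have errors of their own, which could accumulate along directions still waiting to be queried. We therefore divide queries into generations. Each generation has its own ledger and averages twice as many responses as the previous one.

---

**Algorithm 1: Audited simulation**

**Inputs:** a scale $\tau>0$ and integers $m,n\ge1$. Start with $t=0$ and ledgers $S_0=S_1=\dots=0$. Put $\tau_g=2^{-g/2}\tau$.

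To answer $x$, run MEASURE$(x,0)$ and return $\widehat B_tx$.

MEASURE$(x,g)$:

1. Set $P=P_t$. If $Px=0$, return. Otherwise set $v=Px/\|Px\|$. A *block* is $P$ times the average of $2^gm$ new responses at $v$.
2. **Commit.** Draw $n$ blocks. For each, find the smallest ball centered there that contains more than $n/2$ of the blocks. Let $w$ be a block with the least radius. Append $(v,w)$ to the list and increase $t$.
3. **Audit.** Draw $n$ further blocks $Y_1,\dots,Y_n$. Set $z_i=(Y_i-w)/\max\{\tau_g,\|Y_i-w\|\}$, and add $n^{-1}\sum_i z_iz_i^\top$ to $S_g$.
4. **Retire.** From an orthonormal eigendecomposition of $S_g$, take all eigenpairs $(\lambda,u)$ with $\lambda\ge4$. Subtract every $\lambda uu^\top$ from $S_g$. Then run MEASURE$(u,g+1)$ for each such $u$ in turn.

---

After MEASURE$(x,g)$ returns, $x$ lies in the span of the $v_j$. The ledgers can be stored in factored form, so the algorithm keeps $O(kn)$ vectors.

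**Lemma 3 (Ledger bound).** *On every execution, generation $g$ has at most $k4^{-g}$ measurements, and its audit vectors satisfy $\|\sum zz^\top\|\le5n$. The algorithm makes at most $4kmn$ calls.*

*Proof.* Each measurement adds trace at most one to its ledger. Each retired vector removes trace at least four. Thus generation $g+1$ has at most a quarter as many measurements as generation $g$. The number of calls is at most $\sum_g k4^{-g}\cdot2n\cdot2^gm=4kmn$.

Fix $g$. Step 4 finishes before the next measurement in generation $g$ begins. At that time, every vector retired from $S_g$ lies in the span of the $v_j$, so the new audit vectors are orthogonal to all of them. By induction, retired vectors stay in the kernel of $S_g$ and are mutually orthogonal.

Before an update, $\|S_g\|<4$. Every retired eigenvalue is therefore at most five. The identity

$$\frac1n\sum zz^\top=S_g+\sum_{\text{retired}}\lambda uu^\top$$

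expresses the left side as an orthogonal direct sum of matrices with norm at most five. □

### 3.3 FROM AUDITS TO TRUE ERRORS

The robust commitment may be biased, and the outliers that cause the bias may never appear. The next lemma shows that the clipped audit still dominates the error in every direction.

**Lemma 4 (Audit domination).** *Suppose $\sigma^2/m\le\tau^2$ and a commitment in generation $g$ has error $r$ with $\|r\|\le3\tau_g$. For each of its audit vectors $z$,*

$$rr^\top\preceq11\tau_g^2\,\mathbb E[zz^\top\mid\mathcal H], \tag{5}$$

*where $\mathcal H$ is the history just before that audit block.*

*Proof.* All expectations are conditional on $\mathcal H$. The discrepancy $D=Y-w$ has mean $-r$. Orthogonality of martingale differences gives $\mathbb E\|D\|^2\le\|r\|^2+\sigma^2/(2^gm)\le10\tau_g^2$. Since $D=z\max\{\tau_g,\|D\|\}$, Cauchy–Schwarz yields, for every $u$,

$$(u^\top r)^2\le\mathbb E(u^\top z)^2\cdot\mathbb E\max\{\tau_g^2,\|D\|^2\}\le11\tau_g^2\,\mathbb E(u^\top z)^2.\qquad\square$$

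It remains to compare these conditional expectations with the observed audits. Appendix A proves the following bound by a standard argument.

**Lemma 5 (Dimension-free comparison).** *Let $z_1,\dots,z_N$ be adapted to a filtration $(\mathcal F_i)$, with $\|z_i\|\le1$. Put $C_i=\mathbb E[z_iz_i^\top\mid\mathcal F_{i-1}]$. For $a\ge2$, with probability at least $1-Ne^{-a}$,*

$$\Big\|\sum_iC_i\Big\|\le2\Big\|\sum_iz_iz_i^\top\Big\|+2a.$$

*Proof of the upper bound in Theorem 1.* Put $L=\log(4k/\delta)$ and $\ell=\max\{1,\tfrac12\log(\eta/\sigma)\}$. Choose

$$n=\lceil L/\ell\rceil,\qquad \tau=\frac{\eta}{20\sqrt{6+\ell}},\qquad m=\left\lceil\frac{4e^{2\ell}\sigma^2}{\tau^2}\right\rceil. \tag{6}$$

Call a block good if it lies within $\tau_g$ of $PAv$. Suppose more than half of the commitment blocks are good. Then the least radius in step 2 is at most $2\tau_g$, and the selected ball contains a good block. Hence $\|r\|\le3\tau_g$.

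Each block is bad with conditional probability at most $\sigma^2/(m\tau^2)\le e^{-2\ell}/4$. At least half are bad with probability at most $2^n(e^{-2\ell}/4)^{n/2}\le\delta/(4k)$. There are at most $4k/3$ measurements. Outside an event of probability $\delta/3$, all of them satisfy the hypothesis of Lemma 4.

Apply Lemma 5 to the audit vectors of each generation, padded with zeros to length $n\lfloor k4^{-g}\rfloor$. Here $\mathcal F_{i-1}$ is the history just before the $i$th audit block of that generation, or the final history if there is no such block. Take $a=L+\log n$. The failure probabilities sum to at most $(4/3)kne^{-a}=\delta/3$.

Outside both failure events, Lemmas 3–5 give

$$\Big\|\sum_{j\text{ in generation }g}r_jr_j^\top\Big\|\le\frac{11\tau_g^2}{n}(10n+2a)\le22\tau_g^2(6+\ell).$$

Summing over $g$ gives $\|R\|^2\le44\tau^2(6+\ell)$. Lemma 2 then gives $\|B-A\|\le\eta$.

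The cost is at most $4kmn$. If $\ell=1$, then $m=O(\sigma^2/\eta^2)$ and $n=O(L)$, while $\sigma^2/\eta^2\le1/\log(1+\eta^2/\sigma^2)$. If $\ell>1$, then $\sigma^2/\eta^2=e^{-4\ell}$, so $m=O(1)$. In that case $n\le1+L/\ell$ and $\log(1+\eta^2/\sigma^2)\le5\ell$. Both cases give (3). □

## 4 COMPLETE CORRECTION FOR NONLINEAR TARGETS

For a scalar target $F(A)$, simulation alone leaves an error of first order in $\eta$. We remove it by measuring the linear term of the expansion at $B$. A pilot with $\eta$ of order $\sqrt\varepsilon$ then suffices.

Fix $\eta,M>0$. We make two assumptions on the ball of symmetric matrices within distance $\eta$ of $A$.

- **Smoothness.** $F$ is differentiable, and $\|\nabla F(B)-\nabla F(B')\|_*\le M\|B-B'\|$.
- **Computability.** Using $k$ exact products with any $B$ in the ball, a deterministic routine returns a number $f$ and a symmetric matrix $G$ of rank at most $k$, with $|f-F(B)|\le M\eta^2$ and $\|G-\nabla F(B)\|_*\le M\eta$.

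Computability always holds with $k=d$, by reading the whole matrix. Krylov methods often give a much smaller $k$.

Run the routine through Algorithm 1 and write $G=\sum_i\gamma_iu_iu_i^\top$, with orthonormal $u_i$ and nonzero $\gamma_i$. Obtain the vectors $Bu_i$ from the same simulator. This pilot uses at most $2k$ simulated products. If the routine exceeds its product or rank limit, stop and return zero. Otherwise fix $N\ge1$, average $n_i=\lceil N|\gamma_i|/\|G\|_*\rceil$ new oracle responses at $u_i$ into $\bar y_i$, and return

$$\widehat F=f+\sum_i\gamma_i\,u_i^\top(\bar y_i-Bu_i). \tag{7}$$

The correction uses at most $N+k$ calls.

**Theorem 6 (Nonlinear correction).** *Assume smoothness and computability, and let $\Gamma\ge\|\nabla F(A)\|_*$. With probability at least $1-\delta$ over the pilot transcript $\mathcal F$,*

$$\big|\mathbb E[\widehat F\mid\mathcal F]-F(A)\big|\le\tfrac52M\eta^2,\qquad \operatorname{Var}(\widehat F\mid\mathcal F)\le\frac{\rho\sigma^2(\Gamma+2M\eta)^2}{N}. \tag{8}$$

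*If the assumptions hold at $\eta^2=\varepsilon/(5M)$, and $M$, $\Gamma$ and $\rho$ are known, then error at most $\varepsilon$ with probability $0.9$ costs*

$$O\left(k\log(2k)\Big(1+\frac{M\sigma^2}{\varepsilon}\Big)+\frac{\rho\sigma^2\Gamma^2}{\varepsilon^2}\right). \tag{9}$$

*Proof.* Work on the event $\|B-A\|\le\eta$. The conditional mean of (7) is $f+\langle G,A-B\rangle$. The errors in $f$ and $G$ each contribute at most $M\eta^2$ to its bias. The Taylor remainder contributes at most $M\eta^2/2$.

By (1), the conditional variance is at most $\rho\sigma^2\sum_i\gamma_i^2/n_i\le\rho\sigma^2\|G\|_*^2/N$. Also $\|G\|_*\le\Gamma+2M\eta$. This proves (8).

Now take $\delta=0.05$ and $N=\lceil80\rho\sigma^2(\Gamma+2M\eta)^2/\varepsilon^2\rceil$. The bias is at most $\varepsilon/2$. By Chebyshev's inequality, the remaining error exceeds $\varepsilon/2$ with probability at most $0.05$. Theorem 1 and $1/\log(1+x)\le1+1/x$ give (9). □

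Table 2: The nuclear norm that determines the leading noise cost.

| Target $F(A)$ | $\lVert\nabla F(A)\rVert_*$ |
|---|---|
| $\operatorname{tr}A$ | $d$ |
| A simple eigenvalue | $1$ |
| $b^\top A^{-1}b$, with $A\succ0$ | $\lVert A^{-1}b\rVert^2$ |
| $\log\det A$, with $A\succ0$ | $\operatorname{tr}A^{-1}$ |

The first row recovers the noise term $d^2\rho\sigma^2/\varepsilon^2$ of Anonymous (2026). The next theorem shows that the nuclear norm is the right quantity for every smooth target. It also shows that nonlinearity can force an interaction between exact cost and noise. Appendix C gives the proof.

**Theorem 7 (Sharpness).**

*(a) Suppose $F$ has a Lipschitz gradient near $A_0$, takes values there in a known bounded interval, and has $\Gamma_0=\|\nabla F(A_0)\|_*>0$. Suppose computability holds there with $k$ polylogarithmic in $1/\eta$, which includes $k=d$. As $q\to\infty$, a clipped version of (7) with $q$ calls has mean squared error at most*

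$$(1+o(1))\,\rho\sigma^2\Gamma_0^2/q$$

*uniformly over $\|A-A_0\|\le q^{-1/3}$ and all oracles satisfying (1). It does not use $A_0$. Every estimator with $q$ calls has worst-case mean squared error at least $(1-o(1))\rho\sigma^2\Gamma_0^2/q$ on this set.*

*(b) Let $\rho=1$. For all $k,M,\varepsilon$, some functional satisfies both assumptions everywhere and requires $\Omega\big(kM\sigma^2/(\varepsilon\log(2k))\big)$ calls for error $\varepsilon$ with probability $0.9$. This holds even on inputs with $\|\nabla F(A)\|_*^2\le M\varepsilon$.*

## 5 NOISE GEOMETRY AND THE LIMITS OF SIMULATION

Algorithm 1 queries directions that the client never requested. This is necessary even for Gaussian noise with fixed covariance.

**Proposition 8 (Staying in the client's span).** *Let $\delta=0.1$. A simulator whose calls all lie in $\operatorname{span}(x_1,\dots,x_k)$ needs $\Omega(k^2\sigma^2/\eta^2)$ calls. Plain averaging succeeds with $O(k+k^2\sigma^2/\eta^2)$ calls.*

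The proof is in Appendix D. A second obstacle is that centered noise can conceal a weak signal by returning it only rarely.

**Lemma 9 (A concealed entry).** *Let $\theta>0$ and $0<\delta<1/2$. Suppose an algorithm distinguishes $A=0$ from each of $\theta e_1e_1^\top,\dots,\theta e_de_d^\top$ with error probability at most $\delta$, for all memoryless oracles. Its number of calls satisfies*

$$q\ge\frac{\log((1-\delta)/\delta)}{\log(1+\theta^2/(d\sigma^2))}\ge\frac{d\sigma^2}{\theta^2}\log\frac{1-\delta}{\delta}. \tag{10}$$

*Proof.* Return $Av/p$ with probability $p=\|Av\|^2/(\|Av\|^2+\sigma^2)$, and zero otherwise. This oracle satisfies (1). Fix the algorithm's seed, and let $v_1,\dots,v_q$ be its queries when all responses are zero. For $A=\theta e_Ie_I^\top$ with uniform $I$, Jensen's inequality bounds the probability of that transcript:

$$\mathbb E_I\prod_s\big(1+\theta^2v_{s,I}^2/\sigma^2\big)^{-1}\ge\big(1+\theta^2/(d\sigma^2)\big)^{-q}.$$

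A set of seeds of probability at least $1-\delta$ declares $A=0$ on this transcript. Thus $\delta\ge(1-\delta)(1+\theta^2/(d\sigma^2))^{-q}$. □

**Randomized guarantees.** From a random start, $O(\log(2d))$ power iterations distinguish $\|B\|\le\eta$ from $\|B\|\ge2\eta$ with probability $0.99$, for every fixed $B$. A simulation that preserved this guarantee would solve the problem in Lemma 9 with $\theta=3\eta$. It would need $\Omega(d\sigma^2/\eta^2)$ calls.

Conversely, one can learn the whole matrix before the client draws its seed, which preserves every randomized guarantee. The next theorem gives the cost. It also shows that, for causal noise, the logarithm in Theorem 1 remains when all queries are known in advance.

**Theorem 10 (Learning the matrix).** *Let $\eta\le\sigma/3$ and $\delta\le0.1$. Over causal oracles, estimating a symmetric $d\times d$ matrix to operator-norm error $\eta$ with probability $1-\delta$ takes $\Theta(d\log(d/\delta)\sigma^2/\eta^2)$ calls.*

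The upper bound is Theorem 1 for the coordinate queries. Appendix D proves the lower bound.

## 6 RELATED WORK

The oracle model and complete correction for the trace are due to Anonymous (2026). Inexact Krylov theory interprets product errors as a matrix perturbation (Simoncini & Szyld, 2003), and Lemma 2 is a symmetric version of that construction. Hardt & Price (2014) analyze a noisy power method, and Adams et al. (2018) estimate spectral densities from unbiased products. These works treat particular algorithms. Dereziński et al. (2026) study backward error and adaptive perturbations in the matrix–vector model.

General transfer results exist in other models. Feige et al. (1994) study the logarithmic cost of noise in Boolean queries. Kerger et al. (2024) make inexact first-order information consistent with one convex function. The additional difficulty here is that errors from different queries add in operator norm.

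Retiring large eigenvectors of a running sum comes from online principal component analysis (Boutsidis et al., 2015; Karnin & Liberty, 2015). A recent preprint (arXiv:2612.24697) uses a related threshold to simulate scalar measurements of a Gaussian matrix by exact products. In our setting the errors are unobserved and each repair creates new ones. The audits and generations address these two issues.

Our commitment rule is the robust selection of Hsu & Sabato (2016), which goes back to Nemirovski and Yudin. Lemma 5 combines the matrix supermartingale method (Tropp, 2011) with the dimension-free device of Minsker (2017). Estimator (7) is a one-step estimator (van der Vaart, 1998), with an allocation in the spirit of Elfving (1952). Rarely informative unbiased responses appear in the lower bounds of Arjevani et al. (2023) and Anonymous (2026).

## 7 DISCUSSION

Centered product noise can be converted into backward error of the same order with a logarithmic number of calls per product. Symmetry makes this possible, because a direction in which errors collect can itself be queried. For a smooth scalar target, only a coarse simulation is needed, and the remaining calls go to the eigenvectors of the gradient.

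Theorem 1 is optimal for simulation, and a particular problem may admit a cheaper method. We count calls in exact arithmetic and have not optimized constants. Three questions remain open. For memoryless noise and queries known in advance, we do not know whether the factor $\log k$ is needed. The interaction term in (9) is determined only up to $\log^2(2k)$. Finally, the oracle in Lemma 9 is nonlinear in the query, so sampled-matrix oracles may allow more randomized guarantees to transfer.

## REFERENCES

R. P. Adams, J. Pennington, M. J. Johnson, J. Smith, Y. Ovadia, B. Patton, and J. Saunderson. Estimating the spectral density of large implicit matrices. arXiv:1802.03451, 2018.

Anonymous. Estimating traces from noisy matrix–vector products. Submission to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

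K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty. Online principal components analysis. In *SODA*, 2015.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

M. Dereziński, M. W. Mahoney, R. A. Meyer, and C. Musco. From smoothed analysis to backward error: The power of adaptive perturbations. arXiv:2611.18545, 2026.

G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23, 1994.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

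M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *NeurIPS*, 2014.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

Z. Karnin and E. Liberty. Online PCA with spectral bounds. In *COLT*, 2015.

P. Kerger, M. Molinaro, H. Jiang, and A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In *ICML*, 2024.

E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11, 1973.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127, 2017.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

Query complexity and noise sensitivity share a threshold in the binary perceptron. arXiv:2612.24697, 2026.

V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM Journal on Scientific Computing*, 25, 2003.

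J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A THE DIMENSION-FREE COMPARISON

*Proof of Lemma 5.* Put $X_j=\sum_{i\le j}(C_i/2-z_iz_i^\top)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, operator monotonicity of the logarithm gives

$$\log\mathbb E[e^{-z_jz_j^\top}\mid\mathcal F_{j-1}]\preceq\log(I-C_j/2)\preceq-C_j/2.$$

For symmetric $H$, the map $W\mapsto\operatorname{tr}\exp(H+\log W)$ is concave on positive definite matrices (Lieb, 1973). Jensen's inequality and monotonicity of the trace exponential give $\mathbb E[\operatorname{tr}e^{X_j}\mid\mathcal F_{j-1}]\le\operatorname{tr}e^{X_{j-1}}$. Thus $\mathbb E\operatorname{tr}(e^{X_N}-I)\le0$.

Also $\mathbb E\operatorname{tr}X_N\ge-N/2$. For $\phi(x)=e^x-1-x\ge0$, it follows that $\mathbb E\operatorname{tr}\phi(X_N)\le N/2$. If $x\ge a\ge2$, then $\phi(x)\ge e^a/2$. Markov's inequality gives $\Pr\{\lambda_{\max}(X_N)\ge a\}\le Ne^{-a}$, which proves the lemma. □

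## B THE LOWER BOUND IN THEOREM 1

### B.1 THE NOISELESS TERM

Take $d=k$, zero noise, and the client queries $e_1,\dots,e_k$. Let $A$ be $s$ times a Gaussian orthogonal ensemble matrix with diagonal variance two. After $q<k$ calls, choose a unit vector $u$ orthogonal to every oracle query. Given the transcript, $u^\top Au\sim N(0,2s^2)$, because the unqueried block is an independent ensemble of the same kind (Anonymous, 2026, Lemma 10). Successful answers determine $u^\top Au$ within $\eta$. The probability of this tends to zero as $s\to\infty$. Hence $q\ge k$.

### B.2 THE NOISE TERM

**Construction.** Put $\theta=3\eta$ and $\kappa=\log(1+2\theta^2/\sigma^2)$. Divide $d=kD$ coordinates into $k$ groups of size $D$. Independently choose a uniform index $i_t$ from each group and a uniform bit $b_t$. Let

$$A=\theta\sum_{t=1}^kb_te_{i_t}e_{i_t}^\top.$$

The client submits $e_{i_1},\dots,e_{i_k}$ in order. For a unit vector $v$ with coordinates $v(i)$, define

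$$s_t(v)^2=\frac{\sigma^2}{2}\Big(v(i_t)^2+\frac1k\Big),\qquad p_t(v)=\frac{\theta^2v(i_t)^2}{\theta^2v(i_t)^2+s_t(v)^2}.$$

Independently for each $t$, coordinate $i_t$ of the response is $b_t\theta v(i_t)/p_t(v)$ with probability $p_t(v)$, and zero otherwise. All other coordinates are zero. The response has mean $Av$ and total variance at most $\sum_ts_t(v)^2\le\sigma^2$. The oracle is memoryless, and

$$1-p_t(v)\ge e^{-\kappa},\qquad p_t(v)\le2k\theta^2v(i_t)^2/\sigma^2. \tag{11}$$

**Uncertainty at each answer.** Call answer $t$ wrong if $|y_t(i_t)-\theta b_t|>\eta$. A successful simulation has no wrong answer. Let $\pi_t$ be the probability that answer $t$ is wrong, conditional on the simulator's seed, all indices, all bits except $b_t$, and all responses received before that answer.

Suppose coordinate $i_t$ of all those responses is zero. The posterior odds of $b_t=1$ against $b_t=0$ are then $\prod_v(1-p_t(v))\le1$, where the product runs over the calls so far. No answer is correct for both bit values. Therefore

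$$\pi_t\ge\tfrac12\prod_v(1-p_t(v)). \tag{12}$$

In particular, (12) holds whenever $b_t=0$. The conditioning determines whether the earlier answers were correct. Summing over the position of the first wrong answer gives

$$\delta\ge\sum_t\mathbb E\big[\mathbf 1\{\text{no wrong answer before }t\}\,\pi_t\big]\ge\mathbb E\Big[\mathbf 1\{\text{no wrong answer}\}\sum_t\pi_t\Big]. \tag{13}$$

**Early calls reveal little.** Let $U_t$ be the sum of $p_t(v)$ over calls made before $e_{i_t}$ is submitted. If $b_t=0$, those calls are independent of $i_t$. By (11),

$$\mathbb E\sum_t(1-b_t)U_t\le\frac{2qk^2\theta^2}{\sigma^2D}.$$

Choose $D$ so that this is at most $0.05$. Let $\mathcal G$ be the event that at least $k/2$ bits are zero and that $U_t\le1/2$ for all zero bits. Markov's inequality gives $\Pr(\mathcal G)\ge0.4$.

For at most $k/4$ values of $t$ does the simulator make more than $4q/k$ calls between submission and answer. On $\mathcal G$, (11) and (12) therefore give $\pi_t\ge\frac14e^{-4\kappa q/k}$ for at least $k/4$ values of $t$. Equation (13) implies

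$$\delta\ge(0.4-\delta)\frac{k}{16}e^{-4\kappa q/k},\qquad\text{so}\qquad q\ge\frac{k}{4\kappa}\log\frac{k}{54\delta}.$$

Since $\kappa\le18\log(1+\eta^2/\sigma^2)$, this is the required bound when $k/\delta\ge54^2$. Otherwise $k\log(k/\delta)$ is bounded by an absolute constant, and Lemma 9 with $d=1$ and $\theta=3\eta$ gives the bound. Together with Appendix B.1, this completes the proof of Theorem 1. □

## C SHARPNESS OF NONLINEAR CORRECTION

*Proof of Theorem 7(a).* Take $\eta=q^{-1/3}$ and $\delta=q^{-2}$. The pilot costs $q^{2/3}$ times a polylogarithm, so we can choose $N=q-o(q)$. The squared bias in (8) is $O(q^{-4/3})$, and $\|\nabla F(A)\|_*\le\Gamma_0+Mq^{-1/3}$. Clipping to the known interval cannot increase the error. It limits the contribution of pilot failure to $O(q^{-2})$. This proves the upper bound.

For the lower bound, let $S$ be the matrix sign of $\nabla F(A_0)$, with $\operatorname{sign}(0)=1$. Put $h=q^{-1/3}$ and consider $A_0+tS$ for $|t|\le h$. Use the noise $\sqrt\rho\,\sigma ZSv$, with a new standard Gaussian $Z$ at each call. It satisfies (1), and the entire transcript can be generated from $q$ independent $N(t,\rho\sigma^2)$ samples.

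The function $\psi(t)=F(A_0+tS)$ has $\psi'(t)\ge\Gamma_0-Mh$. Give $t$ the density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$, which has Fisher information $\pi^2/h^2$. The van Trees inequality (Gill & Levit, 1995) states that every estimator satisfies

$$\mathbb E(\widehat F-\psi(t))^2\ge\frac{(\mathbb E\psi'(t))^2}{q/(\rho\sigma^2)+\pi^2/h^2}.$$

The right side is at least $(1-o(1))\rho\sigma^2\Gamma_0^2/q$. □

*Proof of Theorem 7(b).* Take $d=k$, $p=2+\log k$ and $c=M/(4e^2p)$. Let $F(X)=c\|X\|_p^2$, where $\|\cdot\|_p$ is the Schatten norm. Its value and gradient are computable from $k$ products. For $p\ge2$, Ball et al. (1994) prove

$$\|X+Y\|_p^2+\|X-Y\|_p^2\le2\|X\|_p^2+2(p-1)\|Y\|_p^2.$$

Together with convexity and $\|Y\|_p\le e\|Y\|$, this gives

$$0\le F(X+Y)-F(X)-\langle\nabla F(X),Y\rangle\le\tfrac M2\|Y\|^2.$$

For a differentiable convex function, this bound is equivalent to an $M$-Lipschitz gradient in the dual norm (Nesterov, 2018, Theorem 2.1.5).

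Choose $\theta$ with $c\theta^2=3\varepsilon$. An estimate of $F$ within $\varepsilon$ distinguishes zero from every $\theta e_ie_i^\top$. Lemma 9 gives $q\ge k\sigma^2c\log(9)/(3\varepsilon)$. On these inputs, $\|\nabla F\|_*^2\le4c^2\theta^2=12c\varepsilon\le M\varepsilon$. □

## D RESTRICTED SIMULATORS AND MATRIX LEARNING

*Proof of Proposition 8.* For the upper bound, use (4) with no extra directions, and let each $w_j$ be a projected mean of $m$ responses. Then $\mathbb E\|R\|_{\mathrm F}^2\le k\sigma^2/m$. By Lemma 2 and Markov's inequality, $m=\lceil90k\sigma^2/\eta^2\rceil$ suffices.

For the lower bound, let the client submit $e_1,\dots,e_k$, and let $e_0$ be one further coordinate. Take $A=e_0a^\top+ae_0^\top$ with $a\in\operatorname{span}(e_1,\dots,e_k)$, and use Gaussian noise $\sigma Ze_0$. Every permitted call reveals only $a^\top v+\sigma Z$. Successful answers determine $a$ within $\eta$.

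Give $a$ the prior $N(0,(k\sigma^2/q)I_k)$. Even for adaptive calls, its posterior is Gaussian with precision $\sigma^{-2}\big((q/k)I+\sum vv^\top\big)$. This matrix has trace at most $2q/\sigma^2$. At least $\lceil k/2\rceil$ eigenvalues of the posterior covariance are therefore at least $k\sigma^2/(4q)$. A Gaussian gives the most mass to balls centered at its mean, so the success probability is at most

$$\Pr\big\{\chi^2_{\lceil k/2\rceil}\le4q\eta^2/(k\sigma^2)\big\}.$$

This is below $0.9$ unless $q=\Omega(k^2\sigma^2/\eta^2)$. □

*Proof of the lower bound in Theorem 10.* Put $\theta=3\eta$ and $\alpha=\theta^2/\sigma^2\le1$. Lemma 9 gives $q=\Omega(d\log(1/\delta)/\alpha)$. It remains to prove $q=\Omega(d\log d/\alpha)$ for large $d$.

Let $A=\theta\Pi$, where $\Pi$ is a uniformly random orthogonal projector of rank $r_0=\lfloor d/8\rfloor$. The oracle keeps a $\Pi$-invariant subspace $K$, initially zero. Let $P$ project onto $K^\perp$, and let $r=\operatorname{rank}(\Pi P)$. At a query $v$, the oracle sets $X=\|\Pi Pv\|^2$ and returns

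$$A(I-P)v+\frac Jp\,APv,\qquad p=\alpha\max\{X,8r/d\},\qquad J\sim\operatorname{Bernoulli}(p).$$

If $r=0$, it returns $Av$. The response has mean $Av$ and variance at most $\theta^2X/p\le\sigma^2$. Whenever $J=1$ and $\Pi Pv\ne0$, the oracle adds $\Pi Pv$ and $(I-\Pi)Pv$ to $K$.

Compare this with an ideal process that always uses $p=8\alpha r/d$. In that process, disclose the coins, $K$, and the restriction of $\Pi$ to $K$. The coins carry no further information about $\Pi$. Its conditional law is invariant under orthogonal maps that fix $K$ pointwise. The restriction of $\Pi$ to $K^\perp$ is therefore a uniform projector of rank $r$, in dimension $d'\ge d-2r_0\ge3d/4$. We bound three events.

*The remaining rank becomes small.* Each ideal call increases $\sum_{j=r+1}^{r_0}1/j$ by at most $8\alpha/d$ in expectation. The probability of reaching $r\le\sqrt d$ is thus at most $8\alpha q/(dH)$, where

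$$H=\sum_{\sqrt d<j\le r_0}\frac1j=\big(\tfrac12-o(1)\big)\log d.$$

*The processes separate earlier.* Couple their coins through common uniform variables. They can first differ only when $X>8r/d$ and the real coin equals one. For a uniform rank-$r$ projector in dimension $d'$, a unit vector $u$, and $\beta>1$, Dasgupta & Gupta (2003, Lemma 2.2) give

$$\Pr\{\|\Pi u\|^2\ge\beta r/d'\}\le e^{r(1-\beta+\log\beta)/2}.$$

Taking $\beta=6$ shows that $X>8r/d$ has conditional probability at most $e^{-r}$ in the ideal process. The real coin has bias at most $\alpha$. Separation while $r>\sqrt d$ therefore has probability at most $\alpha qe^{-\sqrt d}$.

*The ideal estimate succeeds while $r>\sqrt d$.* We may symmetrize the estimate. Let $u$ be a top eigenvector of its compression to $K^\perp$. Error at most $\eta$ implies $\theta\|\Pi u\|^2\ge\theta-2\eta$, so $\|\Pi u\|^2\ge1/3$. The conditional mean of $\|\Pi u\|^2$ is $r/d'\le1/6$. This event has probability at most $1/2$.

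The real success probability is consequently at most

$$\frac12+\frac{8\alpha q}{dH}+\alpha qe^{-\sqrt d}.$$

If $\alpha q\le(d\log d)/100$, this is at most $0.66+o(1)$, which is below $0.9$ for large $d$. □
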